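# Continuous Semi-Implicit Models via Tangent Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous semi-implicit models (CoSIM) distill diffusion models by training a generator together with a regularized auxiliary function. Their main theorem states that the regularization shifts the auxiliary function without changing the optimal generator. However, the existing proof passes through several steps of convex duality for a general divergence, and then solves the auxiliary problem a second time for the Fisher divergence. In this paper, we prove the theorem from one observation: the two training objectives are heights of the same plane above two different points. The auxiliary stage makes the plane tangent to a convex function at one point, and the generator stage evaluates it at the other. This treats the Fisher divergence and its convex generalization together in a few lines. It also gives a shorter proof, with smaller constants, of the error bound for an inexact auxiliary function.

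## 1. Introduction

Semi-implicit distributions mix an explicit conditional density over a distribution that only needs to be sampled (Yin & Zhou, 2018). Their score is intractable, but it is a conditional mean of tractable scores, which is the basis of denoising score matching (Vincent, 2011). Yu & Zhang (2023) used this fact to write Fisher divergence minimization as a minimax problem. Related objectives are used in diffusion distillation, notably in score identity distillation (SiD; Zhou et al., 2024).

Following Salimans et al. (2024), CoSIM (Yu et al., 2025) regularizes the auxiliary function toward the teacher, so that the two training stages no longer share an objective. Theorem 3.1 of Yu et al. (2025) shows that the generator still minimizes the Fisher divergence. It is proved through a version for a general convex function $h$, their Theorem B.1. That proof uses $h^{**}=h$ to obtain a minimax problem and computes the conjugate of $(1+\lambda)h^*$. It then turns smoothness of $h$ into strong convexity of $h^*$ and applies a first-order condition. These steps leave the optimal auxiliary function implicit, so the quadratic case is solved again by completing a square.

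Short arguments are known for parts of this result. For an unregularized objective with a convex penalty, Cheng et al. (2023) identify the optimal vector field as the gradient of a conjugate function. Kornilov et al. (2025) derive the unregularized quadratic distillation loss by linearizing a squared norm. Luo et al. (2026) record the minimizer of a regularized auxiliary loss and rescale their critic to undo the shift. We know of no earlier simplification of the full theorem.

Our proof borrows the description of proper scoring rules by tangent planes (Savage, 1971), which also underlies the optimality of conditional means under Bregman losses (Banerjee et al., 2005). This tool and the score identity are classical. Our contribution is to notice that regularization only moves the point of tangency. The definition of $h^*$ then gives both the optimal auxiliary function and the resulting generator loss explicitly. We need no biconjugation, minimax reformulation, calculus of conjugates or strong convexity, and the auxiliary problem is solved only once.

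## 2. Background

### 2.1 Semi-Implicit Transition Kernels

Fix times $0<s<t$, and write $x=x_s\in\mathbb R^d$ and $z=x_t$. A transition kernel with parameter $\phi\in\Phi$ and a mixing distribution define the marginal

$$
q_\phi(x)=\int q_\phi(x|z)\,q_{\rm mix}(\mathrm dz). \tag{1}
$$

Let $S$ be the target score $\nabla\log p(\cdot\,;s)$ or a pretrained approximation of it. We use only that $S$ is measurable, so both cases are covered. The conditional and marginal score residuals are

$$
r_\phi(x,z)=S(x)-\nabla_x\log q_\phi(x|z),\qquad \delta_\phi(x)=S(x)-\nabla\log q_\phi(x).
$$

For $\alpha>0$, the scaled Fisher divergence is

$$
D_\alpha(\phi)=\frac1{4\alpha}\,\mathbb E_{q_\phi}\|\delta_\phi(x)\|^2 .
$$

### 2.2 Two-Stage Training

Given an auxiliary function $f$, put $v=S-f$. The first-stage and second-stage losses of CoSIM are

$$
\begin{aligned}
\mathcal L_1(\phi,v)&=\mathbb E\big[v(x)^\top r_\phi(x,z)-\alpha\|v(x)\|^2\big],\\
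\mathcal L_2(\phi,v)&=\mathbb E\big[-v(x)^\top r_\phi(x,z)+(1+\lambda)\alpha\|v(x)\|^2\big],
\end{aligned}\tag{2}
$$

where $\lambda$ is the regularization strength and $(x,z)$ has the joint law in (1). We average first over $z$ given $x$ and then over $x$. By Fubini's theorem, this agrees with the joint expectation whenever the latter exists.

As in the proof of Yu et al. (2025), the auxiliary function is unrestricted, and its optimal value is substituted into the first stage. The two-stage problem is therefore

$$
\min_{\phi\in\Phi}\ \mathcal L_1(\phi,v_\phi),\qquad v_\phi\in\operatorname*{arg\,min}_{v\ \text{measurable}}\mathcal L_2(\phi,v). \tag{3}
$$

## 3. A Tangent Plane View of CoSIM

We first make explicit the regularity that is implicit in the original analysis.

**Assumption 3.1.** For every $\phi\in\Phi$, the kernel $q_\phi(x|z)$ is positive and differentiable in $x$, the integral (1) can be differentiated under the integral sign, and the divergence being minimized is finite.

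The Gaussian kernel $\mathcal N(a(s)G_\phi(z,t),\sigma(s)^2I)$ of CoSIM meets the conditions on the kernel for every generator $G_\phi$, because its gradient in $x$ is bounded uniformly in $(x,z)$.

### 3.1 The Equilibrium Theorem

**One Plane for Both Stages.** Consider the paraboloid $h(y)=\|y\|^2/(4\alpha)$. Its tangent plane with slope $v$ is

$$
\ell_v(y)=v^\top y-\alpha\|v\|^2 .
$$

The conditional mean of $r_\phi$ given $x$ is $\delta_\phi$, and averaging commutes with affine functions. With $u=\delta_\phi/(1+\lambda)$, the losses (2) become

$$
\mathcal L_2=-(1+\lambda)\,\mathbb E\,\ell_v(u),\qquad \mathcal L_1=\mathbb E\,\ell_v(u+\lambda u).
$$

The second stage selects the highest plane above $u$, which is the one that touches $h$ at $u$. The first stage follows that plane to $u+\lambda u$, where its height is $(1+2\lambda)h(u)$. This is the whole argument for the following theorem.

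**Theorem 3.2** (Yu et al., 2025, Theorem 3.1, stated there for $\lambda\ge0$). *Suppose Assumption 3.1 holds, and let $\alpha>0$ and $\lambda>-\frac12$. For every $\phi\in\Phi$, the second stage has a minimizer $v_\phi=S-f_\phi$, unique up to null sets, given by*

$$
f_\phi=\beta\,\nabla\log q_\phi+(1-\beta)S,\qquad \beta=\frac1{2\alpha(1+\lambda)}. \tag{4}
$$

*The first-stage loss at this minimizer is*

$$
\mathcal L_1(\phi,v_\phi)=c_\lambda D_\alpha(\phi),\qquad c_\lambda=\frac{1+2\lambda}{(1+\lambda)^2}>0. \tag{5}
$$

*Hence the solutions of (3) are exactly the minimizers of $D_\alpha$ over $\Phi$, whether or not the variational family contains the target.*

Appendix A.1 gives the complete proof, together with the version for general convex $h$. Since $c_\lambda$ does not depend on $(s,t)$, we may integrate (5) against any time schedule. The equivalence therefore also holds when one parameter $\phi$ is shared across times.

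**On the Range of $\lambda$.** The constant in (5) already appears in the appendix of Yu et al. (2025). The picture explains its sign, since the tangent to a paraboloid at $u$ has height zero at $u/2$. Negative values of $\lambda$ matter in practice. The CoSIM experiments use $\alpha=1.2$ and $\alpha(1+\lambda)=1$, that is, $\lambda=-\frac16$ and $c_\lambda=\frac{24}{25}$.

**Nash Equilibria.** Yu et al. (2025) also refer to the solution as a Nash equilibrium. Taken literally, this is a pair $(\phi^*,v^*)$ in which $v^*$ minimizes $\mathcal L_2(\phi^*,\cdot)$ and $\phi^*$ minimizes $\mathcal L_1(\cdot,v^*)$ with $v^*$ frozen. This notion is handled by the fact that tangent planes lie below $h$.

**Proposition 3.3.** *In the setting of Theorem 3.2, every Nash equilibrium satisfies $c_\lambda D_\alpha(\phi^*)\le\inf_\Phi D_\alpha$. In particular, $\phi^*$ minimizes $D_\alpha$ if $\lambda=0$ or $\inf_\Phi D_\alpha=0$. Conversely, if $D_\alpha(\phi^*)=0$, then $(\phi^*,0)$ is a Nash equilibrium.*

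The case $\lambda=0$ is due to Yu & Zhang (2023). The proof is in Appendix A.2.

### 3.2 Error Bound for an Inexact Second Stage

In practice the second stage is solved only approximately. Bounding the gap between the plane and the paraboloid gives the following estimate.

**Proposition 3.4.** *Suppose Assumption 3.1 holds and $\lambda\ge0$. For each $\phi\in\Phi$, let $\hat v_\phi$ satisfy $\mathbb E_{q_\phi}\|\hat v_\phi-v_\phi\|^2\le\varepsilon^2$. If $\hat\phi$ minimizes $\mathcal L_1(\phi,\hat v_\phi)$ over $\Phi$, then*

$$
D_\alpha(\hat\phi)\le(1+\lambda)\inf_\Phi D_\alpha+\alpha(1+\lambda)^2\varepsilon^2 .
$$

In this normalization, the proof of Proposition 3.4 of Yu et al. (2025) gives the larger coefficients $(1+\lambda)^2$ and $\alpha(1+\lambda)^2(1+\lambda/2)$. At $\lambda=0$ and $\alpha=\frac12$, both bounds reduce to Proposition 1 of Yu & Zhang (2023). The proof is in Appendix A.3.

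## 4. Examples

We give two examples that mark the limits of the equivalence. Neither is used in the proofs. Both take $S(x)=-x$, $\lambda=1$, and a family of two Gaussians whose kernels do not depend on $z$.

### 4.1 A Suboptimal Nash Equilibrium

Let $d=1$ and $\alpha=\frac14$, so that $\beta=1$. Take $q_1=\mathcal N(1,0.5)$ and $q_2=\mathcal N(0.95,0.475)$. The optimal response to $q_1$ is $v_1(x)=x-2$. For $q_\phi=\mathcal N(m,\tau)$ with variance $\tau$, we have $\delta_\phi(x)=-m+(\tau^{-1}-1)(x-m)$, and hence

$$
D_\alpha(\phi)=m^2+\frac{(1-\tau)^2}{\tau},\qquad \mathcal L_1(\phi,v_1)=3m-\frac54(m^2+\tau).
$$

Thus $\mathcal L_1(1,v_1)=1.125<1.128125=\mathcal L_1(2,v_1)$, and $(1,v_1)$ is a Nash equilibrium. However, $D_\alpha(2)<1.49<1.5=D_\alpha(1)$. For arbitrary families, the theorem must therefore be read in the nested sense (3), which is the sense in which Yu et al. (2025) prove it.

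### 4.2 A Non-Quadratic Divergence

Let $d=2$ and $h(y)=\|y\|^2+1-\cos y_2$, whose Hessian lies between $I$ and $3I$. For $q_\phi=\mathcal N(-m,I)$ we have $\delta_\phi\equiv m$. Formula (8) below gives these values.

| $m$ | Divergence $\mathbb E\,h(\delta_\phi)$ | Two-stage loss |
|---|---|---|
| $(0,\,2\pi)$ | $4\pi^2$ | $3\pi^2+2$ |
| $(\sqrt{4\pi^2+1},\,0)$ | $4\pi^2+1$ | $3\pi^2+\frac34$ |

The two criteria select different distributions. For general $h$ and $\lambda>0$, the equivalence thus needs a further condition, such as that the family contains the target. The original argument for general $h$ uses this condition when it identifies the optimum with the target.

## 5. Conclusion

We proved the equilibrium theorem of CoSIM by reading its two losses as two heights of one plane. The second stage fixes the point of tangency, and the first-stage loss follows from the equation of the tangent. The same argument covers general convex divergences and sharpens the bound for inexact auxiliary functions.

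**Limitations.** The quadratic calculation at the end of the original proof is already short. Our saving is that an argument of about that length replaces both it and the duality argument before it. Like the original theorem, our results concern population losses and global optima, and do not address the convergence of alternating gradient updates.

## A. Theoretical Results

Throughout, $\kappa=1+\lambda>0$ and $u=\delta_\phi/\kappa$.

### A.1 Proof of Theorem 3.2

Let $h:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $h(0)=0$ and $h>0$ elsewhere. Put $h^*(v)=\sup_y\{v^\top y-h(y)\}$. The general divergence and losses are

$$
D_h(\phi)=\mathbb E\,h(\delta_\phi),\qquad \mathcal L_1=\mathbb E\big[v^\top r_\phi-h^*(v)\big],\qquad \mathcal L_2=\mathbb E\big[-v^\top r_\phi+\kappa h^*(v)\big]. \tag{6}
$$

Define $\ell_v(y)=v^\top y-h^*(v)$, which is identically $-\infty$ if $h^*(v)=\infty$. The concave function $y\mapsto v^\top y-h(y)$ attains its supremum exactly where its gradient vanishes. This gives the Fenchel–Young inequality

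$$
\ell_v(y)\le h(y),\quad\text{with equality if and only if } v=\nabla h(y). \tag{7}
$$

**Theorem A.1.** *Suppose Assumption 3.1 holds for $D_h$, and $\mathbb E\,h(u)<\infty$. Then $v_\phi=\nabla h(u)$ is the unique minimizer of $\mathcal L_2(\phi,\cdot)$ up to null sets, and*

$$
\mathcal L_1(\phi,v_\phi)=\mathbb E\big[h(u)+\lambda\,u^\top\nabla h(u)\big]. \tag{8}
$$

The condition $\mathbb E\,h(u)<\infty$ is automatic for quadratic $h$. It is also automatic for $\lambda\ge0$, where convexity gives $h(u)\le h(\delta_\phi)/\kappa$.

*Proof.* By Bayes' rule and Assumption 3.1,

$$
\mathbb E[r_\phi\mid x]=S(x)-\frac1{q_\phi(x)}\int\nabla_xq_\phi(x|z)\,q_{\rm mix}(\mathrm dz)=\delta_\phi(x).
$$

Given $x$, the integrands of both losses are affine in $r_\phi$. Therefore

$$
\mathcal L_2=-\kappa\,\mathbb E\,\ell_v(u),\qquad \mathcal L_1=\mathbb E\,\ell_v(u+\lambda u). \tag{9}
$$

Both expectations are defined, since (7) bounds their integrands above by integrable functions. By (7), $\mathcal L_2\ge-\kappa\,\mathbb E\,h(u)$, with equality if and only if $v=\nabla h(u)$ almost everywhere. For this $v$ we have $\ell_v(u)=h(u)$, so $\ell_v(u+\lambda u)=h(u)+\lambda u^\top\nabla h(u)$. ∎

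*Proof of Theorem 3.2.* Take $h(y)=\|y\|^2/(4\alpha)$. Then $h^*(v)=\alpha\|v\|^2$, so the losses (6) are those in (2). Theorem A.1 gives $v_\phi=u/(2\alpha)=\beta\delta_\phi$, which is (4). Since $u^\top\nabla h(u)=2h(u)$ and $h(u)=h(\delta_\phi)/\kappa^2$, formula (8) is (5). ∎

**General Divergences.** Formula (8) also yields the equivalence for general $h$ in Theorem B.1 of Yu et al. (2025). For $\lambda=0$, it reads $\mathcal L_1(\phi,v_\phi)=D_h(\phi)$. For $\lambda>0$, convexity and $h(0)=0$ give $u^\top\nabla h(u)\ge h(u)\ge0$. Thus (8), like $D_h$, is nonnegative and vanishes exactly when $\delta_\phi=0$ almost everywhere. The two objectives therefore have the same minimizers whenever some $q_\phi$ has score $S$. Section 4.2 shows that this condition cannot be dropped.

### A.2 Proof of Proposition 3.3

For every $\phi\in\Phi$,

$$
c_\lambda D_\alpha(\phi^*)=\mathcal L_1(\phi^*,v^*)\le\mathcal L_1(\phi,v^*)\le D_\alpha(\phi).
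$$

The equality is (5), the first inequality is the optimality of $\phi^*$, and the second follows from (9) and (7). The two special cases follow from $c_0=1$ and $c_\lambda>0$. Conversely, if $D_\alpha(\phi^*)=0$, then $v_{\phi^*}=0$, and $\mathcal L_1(\cdot,0)\equiv0$ is minimized at $\phi^*$. ∎

### A.3 Proof of Proposition 3.4

For $h(y)=\|y\|^2/(4\alpha)$, the gap in (7) is $h(y)-\ell_v(y)=h(y-2\alpha v)$. Put $e=\hat v_\phi-v_\phi$. Since $2\alpha v_\phi=\delta_\phi/\kappa$, convexity of $h$ gives

$$
0\le h(\delta_\phi)-\ell_{\hat v_\phi}(\delta_\phi)=h\Big(\frac\lambda\kappa\,\delta_\phi+\frac1\kappa(-2\alpha\kappa e)\Big)\le\frac\lambda\kappa\,h(\delta_\phi)+\alpha\kappa\|e\|^2 .
$$

Take expectations and use (9), applying the upper bound at $\hat\phi$ and the lower bound at an arbitrary $\phi$. This gives

$$
\frac1\kappa D_\alpha(\hat\phi)-\alpha\kappa\varepsilon^2\le\mathcal L_1(\hat\phi,\hat v_{\hat\phi})\le\mathcal L_1(\phi,\hat v_\phi)\le D_\alpha(\phi).
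$$

Multiplying by $\kappa$ and taking the infimum over $\phi$ proves the bound. ∎
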